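# Short Proofs of Interaction Recovery for Backtracking with the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backtracking fits regression models with interactions by enlarging a set of candidate variables as it moves along Lasso solution paths. Shah (2016) proved, for both random normal and fixed designs, that it reaches a candidate set containing every true interaction and no interaction with a noise variable. We give shorter, self-contained proofs of both theorems. For fixed design, we compare a fit with its orthogonal projection and recover the original statement with the same constants. For random design, we bypass the fixed design theorem: a crude bound on the Lasso error, which need not even tend to zero, deals with all candidate sets at once. The probabilistic input is a second moment calculation together with normal and chi-squared tail bounds. The argument also weakens the conditions on sample size and signal strength.

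## 1 Introduction

Given a response $Y\in\mathbb R^n$ and centred predictors $X_v\in\mathbb R^n$, the Lasso (Tibshirani, 1996) minimises

$$
Q_\lambda(\beta)=\frac1{2n}\Big\|Y-\sum_v\beta_vX_v\Big\|_2^2+\lambda\|\beta\|_1 . \tag{1}
$$

When there are many main effects, it is impractical to offer the Lasso all of their pairwise products. The Backtracking method of Shah (2016) offers it a product only after both factors have been selected. Two features make the method awkward to analyse:

(i) the model is misspecified until the last true interaction has been added;

(ii) the candidate sets depend on the data.

Theorem 2 of Shah (2016) handles these for a fixed design, under an *entry order condition* on a family of misspecified least squares regressions. Theorem 1 of that paper treats a normal design by verifying this condition, and the verification is the longest part of the analysis. Here we shorten the proof of the fixed design theorem, and prove the random design theorem without the entry order condition.

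### 1.1 Related Work

The original proofs are the only ones we know of. Our Lemma 3, which follows the growth of the candidate sets, is a version of Shah's induction. Several other ingredients also have precedents.

Projecting a representation on to a set of columns in order to lower its $\ell_1$-norm is the device used by Tropp (2004) for noiseless basis pursuit. We apply it to the penalised objective (1). The resulting support criterion is of the same type as Lemma 6 of Tropp (2006) and Lemma 4 of Shah (2016). Lemmas 6.1 and 6.2 of van de Geer and Bühlmann (2009) reach a noiseless version by manipulating the KKT equations.

Hao and Zhang (2014) exploit the fact that centred normal variables are uncorrelated with their pairwise products. Our Lemma 4(i), whose short proof we include, is essentially theirs. Hao, Feng and Zhang (2018) use the same fact to prove sign consistency of the Lasso when all interactions are omitted.

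From Wainwright (2009) we take, as Shah does, the decomposition of a noise variable into its regression on the signal variables and an independent remainder. We also use his strategy of certifying a restricted solution by strict KKT inequalities. The moment argument in Lemma 4(ii) is classical (Cramér, 1946, Chapter 27).

### 1.2 Outline of the Idea

For a fixed design, take any coefficient vector and project its fitted values on to the span of the variables that ought to be selected. Above an explicit value of $\lambda$, the saving in penalty outweighs any increase in loss. No minimiser can then use the other variables.

For a normal design, we do not try to describe what a misspecified fit estimates. We compare it directly with the true coefficient vector, and accept an error of order $1+s_1\lambda$, where $s_1$ is the number of true main effects. Interactions are so weakly correlated with main effects that an error of this size does not disturb the selection of the latter. The bound uses only the extreme eigenvalues of one Gram matrix, so it holds for all candidate sets together. This disposes of both (i) and (ii).

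### 1.3 Organisation of the Paper

Section 2 explains why a crude bound should suffice, and Section 3 sets out the algorithm. The theorems are stated in Section 4, and Section 5 compares our arguments with the original ones. Complete proofs are in the two appendices.

## 2 Motivation

The following calculation is for intuition only. Consider a normal design with correlation matrix $\Sigma$. Suppose that there is no noise and that all sample correlations equal their population values. Since odd moments vanish, the objective splits as

$$
\Big\{\tfrac12(\beta-\beta^*)_{\rm main}^T\,\Sigma\,(\beta-\beta^*)_{\rm main}+\lambda\|\beta_{\rm main}\|_1\Big\}+\{\text{a function of the interaction coefficients}\}.
$$

The fitted main effects are thus the same whichever interactions are candidates, and however badly those interactions are estimated.

In a sample, the two parts are coupled with a strength $\omega$ of order $\sqrt{(s_1^2+\log p)/n}$. A coefficient error $\Delta$ should then shift the KKT condition of a main effect by about $\omega\|\Delta\|_2$. All we need is for this shift to be small relative to $\lambda$. The bound $\|\Delta\|_2=O(1+s_1\lambda)$ delivers this once $s_1\omega\to0$ and $\omega/\lambda\to0$.

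## 3 Backtracking with the Lasso

Write $\langle a,b\rangle=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle$. A *variable* is either a main effect $j\in C_1=\{1,\dots,p\}$, identified with $\{j\}$, or an interaction $\{j,k\}$ with $j\ne k$. Each column $X_j$ is centred and has $\|X_j\|_n=1$. The column $X_{\{j,k\}}$ is the componentwise product of $X_j$ and $X_k$, centred and scaled in the same way. For $V\subseteq C_1$, let $\mathcal I(V)$ be the set of pairs from $V$.

For a set of variables $C$, let $X_C$ be the matrix of the corresponding columns, and put $\hat\Sigma_{C,C}=X_C^TX_C/n$. Coefficient vectors are padded with zeros where necessary. Let $\hat\beta(\lambda,C)$ minimise (1) over vectors supported on $C$, with an arbitrary choice if there are several minimisers. The KKT conditions say that a minimiser $\hat\beta$ and its residual $r=Y-X_C\hat\beta$ satisfy

$$
|\langle X_v,r\rangle|\le\lambda,\qquad \hat\beta_v\langle X_v,r\rangle=\lambda|\hat\beta_v|\qquad(v\in C). \tag{2}
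$$

As in Section 6 of Shah (2016), we study the idealised algorithm, which has access to entire solution paths and adds only pairwise interactions. Below, $V_k$ records the main effects that have been active before stage $k$.

**Algorithm 1.** Start with $V_1=\emptyset$. For $k=1,\dots,T-1$:

1. For $\lambda>0$, put
$$V_k(\lambda)=V_k\cup\{j\in C_1:\hat\beta_j(\lambda',C_k)\ne0\text{ for some }\lambda'\ge\lambda\}.$$
As $\lambda$ decreases, these sets run through a finite increasing chain that begins at $V_k$.
2. Let $V_{k+1}$ be the first member of the chain with $\mathcal I(V_{k+1})\not\subseteq C_k$. If there is none, stop.
3. Set $C_{k+1}=C_1\cup\mathcal I(V_{k+1})$.

In practice, the initial stretch shared by two consecutive paths is copied instead of recomputed. This saves time and leaves the sets above unchanged.

## 4 Theoretical Properties

The model is

$$
Y=\mu^*\mathbf 1+f^*+\varepsilon,\qquad f^*=X_{S^*}\beta^*_{S^*},\qquad\varepsilon\sim\mathcal N_n(0,\sigma^2I).
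$$

Here $S^*=S_1^*\cup S_2^*$ consists of main effects $S_1^*$ and interactions $S_2^*$. The set $I^*$ of main effects that occur in $S_2^*$ is assumed to lie in $S_1^*$. We abbreviate

$$
S=S_1^*,\qquad s_1=|S|,\qquad N=C_1\setminus S,\qquad C^*=C_1\cup\mathcal I(S),
$$

and assume $T\ge s_1$. We say that Backtracking *succeeds* if $S^*\subseteq C_{k^*}\subseteq C^*$ for some $k^*$.

### 4.1 Random Normal Design

Let $Z$ be independent of $\varepsilon$, with independent $\mathcal N_p(0,\Sigma)$ rows, and obtain $X_{C_1}$ by centring and scaling its columns. We take $\Sigma_{jj}=1$. This normalisation is implicit in Shah (2016), whose Lemma 5 uses it. Without it A2 below would be vacuous, since shrinking the noise columns of $Z$ leaves the design unchanged.

All quantities other than the constants $c_*,c^*,\delta$ may depend on $n$, and $a_n\succ b_n$ means $b_n=o(a_n)$. We write $c_{\min}$ and $c_{\max}$ for extreme eigenvalues. Shah's assumptions are as follows.

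- **A1.** $c_{\min}(\Sigma_{S,S})\ge c_*>0$.
- **A2.** $\|\Sigma_{S,S}^{-1}\Sigma_{S,u}\|_1\le\delta<1$ for all $u\in N$.
- **A3.** $s_1^4\log(p)/n\to0$ and $s_1^8\log(s_1)^2/n\to0$.
- **A4.** $\displaystyle\min_{j\in I^*}|\beta_j^*|\succ\frac{s_1(\sigma\sqrt{\log p}+\sqrt{s_1+\log p})}{\sqrt n}+\frac{\sqrt{s_1^3\log s_1}}{n^{1/3}}$.
- **A5.** $\|\beta^*_{S_2^*}\|_2=O(1)$ and $c_{\max}(\Sigma_{S,S})\le c^*<\infty$.

Put $\omega=\sqrt{(s_1^2+\log p)/n}$. In place of A3 and A4, we need only the following.

- **A3′.** $s_1\omega\to0$.
- **A4′.** $\displaystyle\min_{j\in I^*}|\beta_j^*|\succ\sqrt{s_1}\,\big(\omega+\sigma\sqrt{\log(p)/n}\big)$.

A3 implies A3′ because $s_1^2\omega^2\le3s_1^4\log(p)/n$ for $p\ge2$. A4 implies A4′ because $\sqrt{s_1}\,\omega\le s_1\sqrt{(s_1+\log p)/n}$.

**Theorem 1.** *Under A1, A2, A3′, A4′ and A5, and in particular under A1–A5, Backtracking succeeds with probability tending to 1.*

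### 4.2 Fixed Design

#### 4.2.1 The Entry Condition

Let $j\in R\subseteq C$, where $X_R$ has full column rank. Let $\beta^R$ be the vector of least squares coefficients of $f^*$ on $X_R$. For $u\in C\setminus R$, write

$$
X_u=X_R\gamma_u+W_u,\qquad X_R^TW_u=0 .
$$

In this notation, Shah's condition $\mathrm{Ent}(j,R,C;\eta)$ requires that $X_R$ have full column rank, that $\|\gamma_u\|_1<1$ for all $u\in C\setminus R$, and that

$$
|\beta_j^R|>(\bar\lambda+\eta)\,\|(\hat\Sigma_{R,R}^{-1})_j\|_1,\qquad\text{where}\quad\bar\lambda=\max_{u\in C\setminus R}\frac{|\langle W_u,f^*\rangle|+2\eta}{1-\|\gamma_u\|_1}. \tag{3}
$$

Here $(\cdot)_j$ denotes row $j$, and an empty maximum is zero.

#### 4.2.2 Statement of the Result

For $t>0$, set

$$
\eta=\sigma\sqrt{\frac{t^2+2\log(p+s_1^2)}{n}} .
$$

> **The entry order condition.** The members of $I^*$ can be labelled $1,\dots,|I^*|$ so that the following is true. Whenever $j\in I^*$, $V\subseteq S$ and $A=\mathcal I(V)$ contains $\mathcal I(\{1,\dots,j-1\})$, there is a set $B$ with $A\cap S_2^*\subseteq B\subseteq A$ for which $\mathrm{Ent}(j,S\cup B,C_1\cup A;\eta)$ holds.

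**Theorem 2.** *Under the entry order condition, Backtracking succeeds with probability at least $1-\exp(-t^2/2)$.*

## 5 Discussion

The original proof of Theorem 2 solves a restricted Lasso problem, builds a dual vector from the block KKT equations, checks its feasibility and invokes a uniqueness lemma. Inequality (5) below replaces these four steps.

The saving is larger for Theorem 1, which no longer passes through Theorem 2.

| Step in the original proof | Replacement |
|---|---|
| The entry condition and its lemma (Shah's Lemma 4) | Direct use of the KKT conditions (2) |
| Uniform control of misspecified least squares coefficients (Shah's Lemma 6) | The crude bound (8) and one triangle inequality |
| Six design estimates at three different rates, using imported tail bounds for products of normals (Shah's Lemma 5) | One second moment bound and chi-squared tails |
| A sample irrepresentable condition for every candidate set | Not needed |
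| A union bound over $2^{s_1}$ candidate sets | Not needed |

Removing these steps also removes the second half of A3 and the $n^{-1/3}$ term in A4. We do not claim that A3′ and A4′ are optimal.

A further consequence is that a single value of $\lambda$ serves for all candidate sets. Theorem 1 therefore extends to the algorithm run on a suitable finite grid, as we show after its proof.

## Appendix A. Proof of Theorem 2

We begin with some facts used for both theorems. As the columns are centred, $\mu^*$ only adds a constant to (1), so we take $\mu^*=0$.

Let $\hat\eta=\max_{v\in C^*}|\langle X_v,\varepsilon\rangle|$. Given the design, this is the largest absolute value of at most $p+s_1^2$ variables with distribution $\mathcal N(0,\sigma^2/n)$. The bound $\mathbb P(|\mathcal N(0,1)|>x)\le e^{-x^2/2}$ therefore gives

$$
\mathbb P(\hat\eta>\eta)\le e^{-t^2/2}. \tag{4}
$$

Call a main effect $j$ *early for $C$* if there is a $\lambda_0>0$ such that $\hat\beta_j(\lambda_0,C)\neq0$ and $\hat\beta_N(\lambda,C)=0$ for all $\lambda\ge\lambda_0$.

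**Lemma 3.** *Let $I^*=\{1,\dots,|I^*|\}$. Suppose each $j\in I^*$ is early for $C_1\cup\mathcal I(V)$ whenever $\{1,\dots,j-1\}\subseteq V\subseteq S$. Then Backtracking succeeds.*

*Proof.* Ignore the limit $T$ for the moment. Suppose that $V_k\subseteq S$ but $S^*\not\subseteq C_k$. Let $U$ be the last member of the chain $V_k(\lambda)$ that lies in $S$. Then $U$ contains $V_k$ and every main effect that is early for $C_k$.

If $\mathcal I(U)\subseteq C_k$, then $C_k=C_1\cup\mathcal I(U)$. The hypothesis with $V=U$ then puts $1,2,\dots,|I^*|$ into $U$ in turn, contradicting $S^*\not\subseteq C_k$. Hence $\mathcal I(U)\not\subseteq C_k$, so $V_{k+1}$ exists and $V_k\subsetneq V_{k+1}\subseteq U\subseteq S$.

Starting from $V_1=\emptyset$, we thus reach a $k^*$ with $V_{k^*}\subseteq S$ and $S^*\subseteq C_{k^*}\subseteq C^*$. If $k^*>1$, then $|V_2|\ge2$, and so $k^*\le|V_{k^*}|\le s_1\le T$. ∎

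**Proof of Theorem 2.** Work on the event $\hat\eta\le\eta$. By (4) and Lemma 3, it suffices to show that $j$ is early for $C$ whenever $\mathrm{Ent}(j,R,C;\eta)$ holds with $S\subseteq R\subseteq C\subseteq C^*$.

Take any $\beta$ supported on $C$. With sums running over $u\in C\setminus R$, put

$$
\beta'=\beta_R+\sum_u\beta_u\gamma_u,\qquad w=\sum_u\beta_uW_u .
$$

Then $X_C\beta=X_R\beta'+w$, and $w$ is orthogonal to $X_R\beta'$. Hence

$$
\|Y-X_C\beta\|_n^2=\|Y-X_R\beta'\|_n^2-2\langle w,Y\rangle+\|w\|_n^2 .
$$

The triangle inequality gives $\|\beta\|_1-\|\beta'\|_1\ge\sum_u|\beta_u|(1-\|\gamma_u\|_1)$. Together these yield

$$
Q_\lambda(\beta)-Q_\lambda(\beta')\ge\sum_u|\beta_u|\,\big\{\lambda(1-\|\gamma_u\|_1)-|\langle W_u,Y\rangle|\big\}. \tag{5}
$$

Since $|\langle W_u,\varepsilon\rangle|\le(1+\|\gamma_u\|_1)\eta\le2\eta$, each term in braces is positive when $\lambda>\bar\lambda$. For such $\lambda$, every minimiser $\hat\beta$ is therefore supported on $R$, and in particular vanishes on $N$.

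Its residual $r$ then satisfies $\hat\Sigma_{R,R}(\hat\beta_R-\beta^R)=X_R^T(\varepsilon-r)/n$. By (2),

$$
|\hat\beta_j-\beta_j^R|\le(\lambda+\eta)\,\|(\hat\Sigma_{R,R}^{-1})_j\|_1 .
$$

For $\lambda$ slightly above $\bar\lambda$, (3) makes the right-hand side smaller than $|\beta_j^R|$, so $\hat\beta_j\ne0$. Thus $j$ is early for $C$. ∎

## Appendix B. Proof of Theorem 1

From Appendix A we use only the preliminary facts, up to and including Lemma 3. If $S_2^*=\emptyset$ then $k^*=1$ works, so we may assume $S_2^*\neq\emptyset$ and hence $p\ge s_1\ge2$.

Let $K=S\cup\mathcal I(S)$, so that $|K|\le s_1^2$, and put $G=\hat\Sigma_{K,K}$. For $z\sim\mathcal N_p(0,\Sigma)$, let $\Gamma$ be the correlation matrix of the variables $z_v=\prod_{j\in v}z_j$, $v\in K$. Note that $\operatorname{Var}(z_jz_k)=1+\Sigma_{jk}^2\in[1,2]$. We write $\|\cdot\|_F$ for the Frobenius norm. Both lemmas below are stated under the assumptions of Theorem 1.

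**Lemma 4.**

*(i) $\Gamma$ is block diagonal with respect to $S$ and $\mathcal I(S)$, with $\Gamma_{S,S}=\Sigma_{S,S}$. Its eigenvalues lie in $[c_*^2/2,(c^*)^2]$.*

*(ii) There is an absolute constant $c$ such that $\mathbb E(G_{uv}-\Gamma_{uv})^2\le c/n$ for all $u,v\in K$.*

*Proof.* (i) The off-diagonal block consists of odd moments, so it vanishes. As $c_*\le1\le c^*$, the block $\Sigma_{S,S}$ obeys the eigenvalue bounds.

For $b\in\mathbb R^{\mathcal I(S)}$, the sum $\sum_vb_vz_v$ is a quadratic form in $(z_j)_{j\in S}$. Its symmetric matrix $H$ has $2\|H\|_F^2=\|b\|_2^2$. Diagonalising the form shows that its variance is $2\|\Sigma_{S,S}^{1/2}H\Sigma_{S,S}^{1/2}\|_F^2$, which lies between $c_*^2\|b\|_2^2$ and $(c^*)^2\|b\|_2^2$. Since $\operatorname{Var}(z_v)\in[1,2]$, passing to correlations preserves the upper bound and at worst halves the lower one.

(ii) Let $\hat m$ list the sample means of all monomials of degree at most four in the coordinates $z_j$, $j\in u\cup v$, and let $m=\mathbb E\hat m$. There are at most four such coordinates, each standard normal. So $\|m\|_2$ and $n\,\mathbb E\|\hat m-m\|_2^2$ are bounded by absolute constants.

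The entry $G_{uv}$ is the sample correlation between $\prod_{j\in u}(Z_{ij}-\bar Z_j)$ and $\prod_{j\in v}(Z_{ij}-\bar Z_j)$. Multiplying out gives $G_{uv}=F(\hat m)$ with $F=F_1/\sqrt{F_2}$. Here the covariance $F_1$ and the product of variances $F_2$ are polynomials from a fixed finite list. The same expansion in the population gives $F(m)=\Gamma_{uv}$ and $F_2(m)\ge1$.

It follows that, for absolute constants $a,L>0$, the function $F$ is $L$-Lipschitz on the ball of radius $a$ about $m$. When $\hat m$ lies outside this ball, we use the fact that two correlations differ by at most 2. In either case

$$
|G_{uv}-\Gamma_{uv}|\le\max(L,2/a)\,\|\hat m-m\|_2 .
$$

Squaring and taking expectations finishes the proof. ∎

**Lemma 5.** *Simultaneously for all $h$ in the column space of $X_K$,*

$$
\max_{u\in N}|\langle X_u,h\rangle|\le(\delta+o_P(1))\max_{j\in S}|\langle X_j,h\rangle|+O_P(\omega)\,\|h\|_n .
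$$

*Proof.* For $u\in N$, write $Z_u=Z_S\theta_u+E_u$ with $\theta_u=\Sigma_{S,S}^{-1}\Sigma_{S,u}$. Then $\|\theta_u\|_1\le\delta$. The vector $E_u$ is independent of $Z_S$, and its entries are i.i.d. centred normal with variance at most 1.

Let $D_j=\|Z_j-\bar Z_j\mathbf 1\|_n$, and let $P$ be the orthogonal projection on to the column space of $X_K$. Since $h$ is centred and $Ph=h$,

$$
D_u\langle X_u,h\rangle=\sum_{j\in S}\theta_{uj}D_j\langle X_j,h\rangle+\langle PE_u,h\rangle .
$$

It remains to show that $\max_{j\le p}|D_j-1|=o_P(1)$ and $\max_{u\in N}\|PE_u\|_n=O_P(\omega)$.

Both follow from the standard Chernoff bound $\mathbb P(|\chi_d-\sqrt d|>x)\le2e^{-x^2/2}$, where $\chi_d$ is the length of a standard normal vector in $\mathbb R^d$, together with a union bound over at most $p$ indices. First, $\sqrt nD_j\sim\chi_{n-1}$, so

$$\max_j|D_j-1|=O_P\big(\sqrt{\log(p)/n}\big)=o_P(1).$$

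Second, $P$ is a function of $Z_S$ and has rank $d\le s_1^2$. Given $Z_S$, the length $\|PE_u\|_2$ is distributed as $\chi_d$ times a factor of at most 1. Thus

$$\max_u\|PE_u\|_n=O_P\big((s_1+\sqrt{\log p})/\sqrt n\big)=O_P(\omega).\qquad∎$$

**Proof of Theorem 1.** By A4′, we can choose a deterministic $\lambda_0$ with

$$
\min_{j\in I^*}|\beta_j^*|/\sqrt{s_1}\;\succ\;\lambda_0\;\succ\;\omega+\sigma\sqrt{\log(p)/n}. \tag{6}
$$

Then $\hat\eta=o_P(\lambda_0)$ by (4). Summing Lemma 4(ii) over at most $s_1^4$ and $s_1^3$ entries respectively, and applying Markov's inequality, gives

$$
\|G-\Gamma\|_F=O_P(s_1\omega)=o_P(1),\qquad\|(G-\Gamma)_{S,K}\|_F=O_P(\sqrt{s_1}\,\omega). \tag{7}
$$

By Lemma 4(i), the eigenvalues of $G$ therefore lie in $[c_*^2/4,2(c^*)^2]$ with probability tending to 1. We work on this event.

Take any $V\subseteq S$ and any $\lambda\ge\lambda_0$. Put $R=S\cup\mathcal I(V)$ and

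$$
\tilde\beta=\hat\beta(\lambda,R),\qquad\Delta=\tilde\beta-\beta^*\in\mathbb R^K,\qquad h=X_K\Delta .
$$

The residual of $\tilde\beta$ is $r=\varepsilon-h$, so (2) gives

$$
|(G\Delta)_v|=|\langle X_v,h\rangle|\le\lambda+\hat\eta\le(1+o_P(1))\lambda\qquad(v\in R).
$$

Here and below, each $O_P$ or $o_P$ term is a random variable that depends on neither $V$ nor $\lambda$. All the bounds thus hold for every $V$ and $\lambda$ at once.

*Step 1: the crude bound.* Split $\Delta^TG\Delta=\sum_v\Delta_v(G\Delta)_v$ according to whether $v\in R$. On $R$, use $\|\Delta_R\|_1\le s_1\|\Delta\|_2$. The set $K\setminus R$ contains only interactions, and there $\Delta_v=-\beta_v^*$. Hence

$$
c_{\min}(G)\|\Delta\|_2^2\le s_1(\lambda+\hat\eta)\|\Delta\|_2+\|\beta^*_{S_2^*}\|_2\,c_{\max}(G)\|\Delta\|_2 .
$$

By A5, A3′ and (6), it follows that

$$
\|\Delta\|_2\le O_P(1)(1+s_1\lambda),\qquad\omega\|\Delta\|_2\le O_P(1)\Big(\frac{\omega}{\lambda_0}+s_1\omega\Big)\lambda=o_P(1)\,\lambda . \tag{8}
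$$

*Step 2: the interacting main effects are active.* Lemma 4(i) gives $(\Gamma\Delta)_S=\Sigma_{S,S}\Delta_S$. So by (7) and (8),

$$
c_*\|\Delta_S\|_2\le\|(G\Delta)_S\|_2+\|(G-\Gamma)_{S,K}\|_F\|\Delta\|_2\le(1+o_P(1))\sqrt{s_1}\,\lambda .
$$

Take $\lambda=\lambda_0$ and use (6). With probability tending to 1, we have $\tilde\beta_j\ne0$ for all $j\in I^*$ and all $V$.

*Step 3: the noise variables stay out.* We have $\|h\|_n^2\le c_{\max}(G)\|\Delta\|_2^2$. Lemma 5 and (8) then give

$$
\max_{u\in N}|\langle X_u,r\rangle|\le\hat\eta+(\delta+o_P(1))(\lambda+\hat\eta)+O_P(\omega)\|\Delta\|_2\le(\delta+o_P(1))\lambda .
$$

With probability tending to 1, this is less than $\lambda$ for all $V$ and all $\lambda\ge\lambda_0$.

Now let $\beta$ be supported on $C=C_1\cup\mathcal I(V)=R\cup N$. Expanding the square and using the equalities in (2) for $\tilde\beta$, we obtain

$$
Q_\lambda(\beta)-Q_\lambda(\tilde\beta)=\tfrac12\|X_C(\beta-\tilde\beta)\|_n^2+\sum_{v\in C}\big(\lambda|\beta_v|-\beta_v\langle X_v,r\rangle\big).
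$$

Every summand is non-negative, and the one for $u\in N$ is positive unless $\beta_u=0$. Since $X_R$ has full column rank, $\tilde\beta$ is the only minimiser. That is, $\hat\beta(\lambda,C)=\tilde\beta$.

By Steps 2 and 3, with probability tending to 1, every $j\in I^*$ is early for $C_1\cup\mathcal I(V)$ for every $V\subseteq S$. Lemma 3 completes the proof. ∎

**Remark.** Suppose the algorithm is run on a grid containing a value $\lambda_0$ that satisfies (6). Let each stage restart at any grid point at or above the one where the previous stage ended, as in Section 3.2 of Shah (2016).

On the event just constructed, consider a stage that starts at or above $\lambda_0$, with $V_k\subseteq S$ and $S^*\not\subseteq C_k$. It meets no noise variable down to $\lambda_0$, and it ends at $\lambda_0$ at the latest, because all of $I^*$ is active there. So $V_k\subsetneq V_{k+1}\subseteq S$, and the next stage again starts at or above $\lambda_0$. The count at the end of the proof of Lemma 3 shows that this version also succeeds.

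## References

H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

N. Hao, Y. Feng and H. H. Zhang. Model selection for high-dimensional quadratic regression via regularization. *Journal of the American Statistical Association*, 113:615–625, 2018. arXiv:1501.00049.

N. Hao and H. H. Zhang. Interaction screening for ultrahigh-dimensional data. *Journal of the American Statistical Association*, 109:1285–1301, 2014.

R. D. Shah. Modelling interactions in high-dimensional data with Backtracking. *Journal of Machine Learning Research*, 17(207):1–31, 2016. Results are numbered as in arXiv:1208.1174.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288, 1996.

J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50:2231–2242, 2004.

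J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory*, 52:1030–1051, 2006. Corrigendum, 2009.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009. arXiv:0910.0722.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.
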